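\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\stm}[1]{\par\medskip\noindent\textbf{#1}\quad}
\newcommand{\pf}{\par\medskip\noindent\textbf{\emph{Proof}:}\quad}

\begin{document}

\title{Existence and Nonexistence of Strong Optimal Controls\\ for a Volterra Control System with Running Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether a stochastic Volterra system that depends on the running average $v_t=\frac1t\int_0^tu_sds$ of the control has an optimal control adapted to the noise. In control dimension at least six, we construct problems with smooth time-independent coefficients, nondegenerate additive noise and running cost $\frac12|u-G(X,v)|^2$, $G$ bounded, whose optimal system from the stochastic maximum principle has no such solution, for any horizon and any initial state. There is a weak optimal control but no strong one. This persists when $G$ is slightly perturbed in a weighted $C^1$ norm. In a model case the weak optimal control is unique in law, and $v_t$ is independent of the whole Brownian path for each $t$. We then find the exact threshold for nonexistence among problems with bounded $C^2$ data, compact convex control set, drift affine in $(u,v)$, control-free diffusion, and a running cost $f$ such that $f-\frac12|u|^2+\frac\kappa2|v|^2$ is convex in $(u,v)$. If $\kappa\le\frac14$, each problem has a unique strong optimal control on short horizons. For every $\kappa>\frac14$, some time-dependent problem with a twelve-dimensional control has none on any horizon.
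\end{abstract}

\section{Introduction}

Control systems with memory arise when the effect of a decision depends on an average of earlier states or decisions, and their necessary conditions are well developed. Peng and Yang \cite{PY} introduce the anticipated backward equations that serve as adjoint equations. Meng et al.\ \cite{MSWZ} prove a maximum principle for delay systems with an arbitrary control domain. Li and Han \cite{LH} treat coefficients that depend on $\int_0^tk(t,s)X_sds$ and $\int_0^tl(t,s)u_sds$, and ask only that the kernels be integrable in $s$, uniformly in $t$. This admits the kernel $1/t$, which is singular at the initial time. Assuming that an optimal control exists, they derive a forward-backward optimal system for it.

Solvability is a separate matter. Without memory, Antonelli \cite{An} solves Lipschitz forward-backward systems on short horizons, and Delarue \cite{De} solves Markovian systems with nondegenerate noise on any horizon. Cardaliaguet and Souganidis \cite{CS} obtain adapted optimal trajectories for quadratic Hamiltonians without convexity in the state. Compactness methods \cite{EK,HL} give optimal controls under a convexity condition in the control alone. These controls are \emph{weak}: they may need a filtration larger than that of the noise.

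The Volterra control system studied here is
\begin{equation}\label{state}
\left\{\begin{array}{l}
dX_t=b(t,X_t,Y_t,u_t,v_t)dt+\sigma(t,X_t,Y_t)dW_t,\qquad X_0=x,\\[4pt]
Y_t=\int_0^tk(t,s)X_sds,\qquad v_t=\frac1t\int_0^tu_sds,
\end{array}\right.
\end{equation}
with the cost
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^Tf(t,X_t,Y_t,u_t,v_t)dt+g(X_T)\Big].
\end{equation}
The results above suggest that its optimal system is solvable, at least for small $T$, if the data are smooth, the noise is nondegenerate and the Hamiltonian is uniformly convex in $u$. We show that this is false, and we determine how much convexity restores existence.

\begin{itemize}
\item Theorem 3.1 gives, in control dimension $n\ge6$, smooth time-independent problems whose optimal system has no solution adapted to the noise, for any $T$ and any $x$. They have weak optimal controls but no strong ones. The examples contain an open set within the family of costs $\frac12|u-G(X,v)|^2$, $G$ bounded. In a model case the optimal law is unique and is identified.
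\item Theorem 4.1 treats bounded $C^2$ data, compact convex control sets and drifts affine in $(u,v)$. Convexity of $f-\frac12|u|^2+\frac\kappa2|v|^2$ in $(u,v)$ guarantees a strong optimal control on short horizons, in all dimensions, if and only if $\kappa\le\frac14$. This is the constant in Hardy's inequality.
\end{itemize}
As a consequence (Corollary 3.6), there is a $B:\R^7\to\R^7$, bounded with all its derivatives, for which
\begin{equation}\label{volterra}
\Xi_t=W_t+\frac1t\int_0^tB(\Xi_s)ds
\end{equation}
has a weak solution and no strong solution.

To see the mechanism, take the scalar feedback $u=(1+\lambda)v+W$, that is, $t\dot v=\lambda v+W$. The noise at time $\delta$ has size $\delta^{1/2}$, and it is amplified by $\delta^{-\lambda}$ before time $1$. For $\lambda<\frac12$ there is the strong solution $t^\lambda\int_0^tr^{-1-\lambda}W_rdr$. For $\lambda>\frac12$ approximate solutions escape to infinity, which is only a loss of compactness. We confine the same expansion to a compact set by means of a hyperbolic flow in the time $\log t$. Weak solutions then exist, but none is a function of the noise. To exclude every solution of the optimal system, we arrange expansion on all the sets from which a bounded solution can emerge.

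Tsirelson \cite{Ts} gives the basic example of an equation with additive noise and no strong solution; see also Yano and Yor \cite{YY}. Bene\v{s} \cite{Be}, Wang and Zhang \cite{WZ}, and Cox and Robinson \cite{CR} connect equations without strong solutions to control. The example in \cite{CR} is the closest to ours, since its angle is a circular Brownian motion in logarithmic time. Recent examples are due to Hess-Childs and Rowan \cite{HR}, with drifts of negative regularity, and to Luo and Zhao \cite{LZ}, with critical unbounded drifts. These equations have irregular coefficients. In \eqref{volterra} the coefficient is smooth and autonomous, and only the averaging kernel is singular. The idea that chaos in logarithmic time selects a law rather than a trajectory appears in the work of Drivas, Mailybaev and Raibekas \cite{DMR} on non-Lipschitz ordinary differential equations. The cone and distortion arguments below are adapted from hyperbolic dynamics \cite{KH}.

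The paper proceeds in three steps. In Section 2, we give a criterion under which a singular equation has no strong solution, and construct vector fields that satisfy it. In Section 3, we apply this to the optimal system. In Section 4, we find the threshold in the semiconvex case.

\section{A singular stochastic Volterra integral equation}

A \emph{set-up} is a filtered probability space $(\Omega,\G,(\G_t)_{0\le t\le T},\PP)$ satisfying the usual conditions, together with a $d$-dimensional $(\G_t)$-Brownian motion $W$. Let $(\F_t)$ be the usual augmentation of the filtration generated by $\G_0$ and $W$. A process is \emph{strong} if it is $(\F_t)$-progressive. As in \cite{LH}, a strong process may thus use a randomization made at time zero. We write $C_b^2$ for the $C^2$ functions that are bounded together with their first two derivatives.

For bounded $G$ and $v$, the equation $v_t=\frac1t\int_0^tG(W_s,v_s)ds$ is equivalent to $t\dot v_t=G(W_t,v_t)-v_t$. We consider more generally
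\begin{equation}\label{ode}
t\dot z_t=\beta(\log t)F(t,W_t,z_t),\qquad 0<t\le T,\quad z_t\in\R^m.
\end{equation}
Here $\beta$ is continuous, positive and periodic, with mean value one. The function $F(t,w,z)$ and its first two derivatives in $(w,z)$ are continuous on $[0,\infty)\times\R^d\times\R^m$. A \emph{weak solution} is a $(\G_t)$-adapted process on some set-up whose paths satisfy \eqref{ode}. No value is prescribed at $t=0$.

\stm{Lemma 2.1} Suppose that for each $\delta\in(0,T)$ there is a continuous strong process $(z^\delta_t)_{0<t\le T}$ that solves \eqref{ode} on $[\delta,T]$ and takes values in a compact set $K_0$ independent of $\delta$. Then \eqref{ode} has a weak solution with values in $K_0$.

\pf For $\delta\le r$, the Lipschitz constant of $z^\delta$ on $[r,T]$ is bounded in terms of $r$ and $\sup|W|$. Hence $(W,z^\delta)$ converges in law in $C[0,T]\times C(0,T]$ along a sequence $\delta\to0$. The limit $(W,z)$ satisfies the integral form of \eqref{ode} on each $[r,T]$. For $t>0$, the increments of $W$ after $t$ are independent of the paths of $(W,z^\delta)$ up to $t$, and this passes to the limit. By continuity of its paths, $W$ is a Brownian motion for the usual augmentation of the filtration of $(W,z)$. This proves Lemma 2.1.

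\medskip
For a vector field $F_0$ and a $C^1$ field $Q$ of symmetric matrices, put
\[
\mathcal L_{F_0}Q=DQ[F_0]+Q\,DF_0+(DF_0)^{\top}Q .
\]
We write $Q(\xi)=\xi^\top Q\xi$. Then $(\mathcal L_{F_0}Q)(\xi)$ is the derivative of $Q(\xi)$ along the linearized flow of $F_0$. We call a pair of vector fields $(F_0,F_1)$ \emph{expanding} on a compact set $K$ if there are such fields $Q,S$ near $K$ and numbers $\frac12<\lambda<\Lambda<2\lambda$ for which, at each point of $K$,
\begin{equation}\label{expand}
S>0,\qquad \mathcal L_{F_0}S<2\Lambda S,\qquad \mathcal L_{F_0}Q>2\lambda Q,\qquad Q(F_1)>0 .
\end{equation}
The first three are strict inequalities between quadratic forms. The property is unchanged if $F_1$ is multiplied by a positive constant.

\stm{Lemma 2.2} Suppose that $F_0=F(0,0,\cdot)$ and $F_1=F_{w_1}(0,0,\cdot)$ form an expanding pair on $K$. Then there are $\rho,C>0$ with the following property. For a weak solution $z$ of \eqref{ode}, put
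\[
\Omega_{t}=\{z_r\in K\text{ and }|W_r|\le\rho\text{ for all }0<r\le t\}.
\]
For all $0<t_0\le\rho\wedge T$, all $\eta>0$ and all $\F_T$-measurable $\zeta$,
\begin{equation}\label{anti}
\PP\big(\Omega_{t_0}\cap\{|z_{t_0}-\zeta|<\eta\}\big)\le C\eta .
\end{equation}
In particular, if almost surely $z_t\in K$ for all sufficiently small $t$, then $z$ is not strong.

\pf Let $t(s)$ be the inverse of $t\mapsto\int_0^{\log t}\beta(\tau)d\tau$. Both $t(s)$ and $t'(s)$ lie between two positive multiples of $e^s$. In the variable $s$ the equation is $z'=F(t(s),W_{t(s)},z)$. Write $t_0=t(s_0)$. The numbers $\rho,\theta\in(0,1]$ are fixed in Step 2. They and the positive constants $c,C$ depend only on $F$, $\beta$, $K$ and the objects in \eqref{expand}.

\emph{Step 1: one Gaussian coordinate.} Every $\F_T$-measurable $\zeta$ is an almost sure limit of variables measurable with respect to
\[
\mathcal H_\delta=\G_0\vee\sigma(W_t:\delta\le t\le T),\qquad\delta>0 .
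\]
By Fatou's lemma we may assume that $\zeta$ is $\mathcal H_\delta$-measurable. Take $s_1$ so negative that $s_2=s_1+\theta$ satisfies $s_2<s_0$ and $t(s_2)\le\delta$. Let $\phi\ge0$ be the symmetric tent function supported on $[t(s_1),t(s_2)]$ with $\int\dot\phi^2dt=1$, and put
\begin{equation}\label{split}
A=\int\dot\phi\,dW^1,\qquad W^\perp=W-A\phi\,e_1 .
\end{equation}
Then $A$ is standard normal and independent of $\G_{t(s_1)}\vee\sigma(W^\perp)$. We condition on this $\sigma$-algebra, which fixes $z_{t(s_1)}$, $W^\perp$ and $\zeta$.

For $a\in\R$, let $z^a(s)$ be the maximal solution starting from $z_{t(s_1)}$ at $s_1$ and driven by $w^a=W^\perp+a\phi e_1$. Let $\mathcal A$ be the set of $a$ such that $z^a$ exists on $[s_1,s_0]$, satisfies $z^a(s)\in K$ and $|w^a_{t(s)}|\le\rho$ there, and has $|z^a(s_0)-\zeta|\le\eta$. This set is closed, and the event in \eqref{anti} implies $A\in\mathcal A$. Summing against the Gaussian density, we see that it suffices to prove, for sufficiently negative $s_1$, the Lebesgue measure bound
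\begin{equation}\label{leb}
|\mathcal A\cap[j,j+1]|\le C\eta,\qquad j\in\mathbb Z .
\end{equation}

\emph{Step 2: growth of the derivative.} Fix $a\in\mathcal A$. Let $\xi=\partial_az^a$, and let $\Phi(s,r)$ be the propagator of the equation linearized along $z^a$. Then
\[
\xi(s)=\int_{s_1}^s\Phi(s,r)F_{w_1}\big(t(r),w^a_{t(r)},z^a(r)\big)\phi(t(r))dr .
\]
If $\rho$ and $\theta$ are small, $\xi(s_2)/\int_{s_1}^{s_2}\phi(t(r))dr$ is uniformly close to $F_1(z^a(s_2))$. For fixed $\theta$, both $\max\phi$ and $\int\phi(t(r))dr$ are comparable to $e^{s_1/2}$. We can therefore fix $\rho,\theta$ so that
\begin{equation}\label{start}
Q(\xi(s_2))\ge c|\xi(s_2)|^2,\qquad ce^{s_1/2}\le|\xi(s_2)|\le Ce^{s_1/2}.
\end{equation}
We also take $\rho$ so small that the matrix inequalities in \eqref{expand} hold for $F(t,w,\cdot)$ whenever $t\le\rho$ and $|w|\le\rho$. The inequality for $S$ gives
\begin{equation}\label{upper}
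\|\Phi(s,r)\|\le Ce^{\Lambda(s-r)},\qquad s_1\le r\le s\le s_0 .
\end{equation}
On $[s_2,s_0]$ we have $Q(\xi)'\ge2\lambda Q(\xi)+cS(\xi)$ and $S(\xi)'\le2\Lambda S(\xi)$. So $Q(\xi)$ stays positive, and the ratio $\varrho=Q(\xi)/S(\xi)$ satisfies $\varrho'\ge c-2(\Lambda-\lambda)\varrho$. By \eqref{start}, $\varrho$ is bounded below by a positive constant. Thus $Q(\xi)$ is comparable to $|\xi|^2$ and grows at least at the exponential rate $2\lambda$.

Put $D(s)=|\xi(s\vee s_2)|$. Since $\theta\le1$, we obtain for $s_1\le r\le s\le s_0$
\begin{equation}\label{env}
|\xi(s)|+\phi(t(s))\le CD(s),\qquad D(r)\le Ce^{-\lambda(s-r)}D(s).
\end{equation}
In particular $D_a:=D(s_0)\ge ce^{s_1/2+\lambda(s_0-s_1)}$. As $\lambda>\frac12$, we have $D_a\ge1$ for all $a\in\mathcal A$ once $s_1$ is below a deterministic bound.

\emph{Step 3: distortion.} Let $0<|h|\le c_0/D_a$, with $c_0\le1$ to be chosen, and put $R=z^{a+h}-z^a-h\xi$. Consider an interval starting at $s_1$ on which $|R|\le|h|D$. There \eqref{env} gives
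\[
|z^{a+h}-z^a|+|h|\phi\le C|h|D\le Cc_0\le1
\]
for small $c_0$. Taylor's formula then gives $|R'-F_zR|\le Ch^2D^2$, with $F_z$ evaluated along $z^a$. By \eqref{upper}, \eqref{env} and $\Lambda<2\lambda$,
\[
|R(s)|\le Ch^2D(s)^2\int_{s_1}^se^{(\Lambda-2\lambda)(s-r)}dr\le Cc_0|h|D(s)\le\tfrac12|h|D(s)
\]
for small $c_0$. By continuation, $z^{a+h}$ exists and this bound holds on all of $[s_1,s_0]$. Hence
\begin{equation}\label{sep}
|z^{a+h}(s_0)-z^a(s_0)|\ge\tfrac12|h|D_a,\qquad |h|\le c_0/D_a .
\end{equation}

\emph{Step 4: covering.} Let $I_a=(a-c_0/D_a,a+c_0/D_a)$. If $a+h\in\mathcal A\cap I_a$, then \eqref{sep} gives $|h|\le4\eta/D_a$. So $|\mathcal A\cap I_a|\le(4\eta/c_0)|I_a|$. Cover the compact set $\mathcal A\cap[j,j+1]$ by finitely many intervals $I_a$ centered in it, with no point lying in more than two of them. Their total length is at most $6$. This gives \eqref{leb}, and hence \eqref{anti}.

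Finally, if $z$ is strong we may take $\zeta=z_{t_0}$ and get $\PP(\Omega_{t_0})=0$. If $z_t\in K$ for all small $t$ almost surely, then $\PP(\Omega_{t_0})\to1$ as $t_0\to0$. Both cannot hold. This proves Lemma 2.2.

\medskip
We now construct the vector fields. Let $\M=\Gamma\backslash PSL_2(\R)$ be the unit tangent bundle of a closed connected oriented hyperbolic surface, and let $\mu$ be its normalized Haar measure. Its geodesic flow $\varphi_s$ and its horocycle flows $\psi^\pm_r$ satisfy
\begin{equation}\label{comm}
\varphi_s\circ\psi_r^\pm=\psi^\pm_{e^{\pm s}r}\circ\varphi_s .
\end{equation}
Their generators $E_0,E_+,E_-$ form a frame of $T\M$. Fix $n\ge6$ and embed the three-dimensional manifold $\M$ in $\R^n$ by Whitney's theorem.

We use the following fact \cite[Theorem 8.1]{Mi}: a Morse function on a compact connected cobordism with nonempty lower boundary can be changed, away from the boundary, into one without critical points of index zero. The region between a thin tube around $\M$ and a large sphere is connected, since $\M$ has codimension at least two. So there is a smooth $\Psi:\R^n\to[0,\infty)$ with these properties. It equals $\operatorname{dist}(z,\M)^2$ near $\M$ and $|z|^2$ outside a ball. Its critical set $\Sigma$ consists of $\M$ and finitely many nondegenerate points $o_j$, none of which is a local minimum.

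Define vector fields $V_0,V_1$ near $\Sigma$ as follows.
\begin{itemize}
\item Identify a tube around $\M$ with a disc bundle in the normal bundle, with fibre variable $\nu$. Let $\hat E_0,\hat E_+$ be the horizontal lifts of $E_0,E_+$ for the normal connection. Their flows act on the fibres by linear isometries. Put $V_0=\hat E_0-\nu$ and $V_1=\hat E_+$. Both are tangent to $\M$, and in the tube
\begin{equation}\label{tube}
\langle\nabla\Psi,V_0\rangle=-2\Psi,\qquad\langle\nabla\Psi,V_1\rangle=0 .
\end{equation}
\item Near $o_j$ take Morse coordinates, in which $\Psi=\Psi(o_j)-y_1^2-\dots-y_i^2+y_{i+1}^2+\dots+y_n^2$ with $i\ge1$. In these coordinates put
\begin{equation}\label{saddle}
V_0=(y_1,\tfrac12y_2,\dots,\tfrac12y_i,-y_{i+1},\dots,-y_n),\qquad V_1=(1,0,\dots,0).
\end{equation}
\end{itemize}
Extend $V_1$ smoothly with compact support. Extend $V_0$ by gluing it to $-\frac12\nabla\Psi$ with a partition of unity. Then $\langle\nabla\Psi,V_0\rangle<0$ off $\Sigma$, and $z+V_0(z)$ has compact support. Let $\B$ be a closed ball centered at $0$ whose interior contains $\Sigma$ and the supports of $z+V_0$ and $V_1$, and whose radius exceeds $\sup|z+V_0|+\sup|V_1|+2$.

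\stm{Lemma 2.3} There are $\varepsilon_0>0$ and a compact neighborhood $K\subset\operatorname{int}\B$ of $\Sigma$, which is a disjoint union of a tube where \eqref{tube} holds and coordinate balls where \eqref{saddle} holds, such that:
\begin{itemize}
\item[(a)] every pair of $C^1$ vector fields with $|F_0-V_0|+|DF_0-DV_0|+|F_1-V_1|\le\varepsilon_0$ on $K$ is expanding on $K$;
\item[(b)] every $C^1$ curve $z:(-\infty,s_*]\to\B$ with $|z'-V_0(z)|\le\varepsilon_0$ lies in $K$ for all sufficiently negative $s$.
\end{itemize}

\pf (a) At a point of $\M$ write $\xi=\xi_+E_++\xi_0E_0+\xi_-E_-+\xi_\perp$ with $\xi_\perp$ normal, and put
\[
Q(\xi)=\xi_+^2-(\xi_0^2+\xi_-^2+|\xi_\perp|^2),\qquad S(\xi)=\xi_+^2+(\xi_0^2+\xi_-^2+|\xi_\perp|^2).
\]
Extend these forms smoothly to a neighborhood. By \eqref{comm}, the linearized flow of $V_0$ multiplies $\xi_+,\xi_0,\xi_-,|\xi_\perp|$ by $e^s,1,e^{-s},e^{-s}$. Near $o_j$ put $Q=dy_1^2-\sum_{k\ge2}dy_k^2$ and $S=\sum_kdy_k^2$. In both cases the component along $V_1$ has growth rate $1$, and the others have rates at most $\frac12$. So $(V_0,V_1)$ satisfies \eqref{expand} on $\Sigma$ with $\lambda=\frac34$ and $\Lambda=\frac54$. These strict inequalities persist on a small neighborhood $K$ and under small perturbations.

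(b) Take an open $K'\supset\Sigma$ with closure in the interior of $K$, and $\gamma>0$ with $\langle\nabla\Psi,V_0\rangle\le-2\gamma$ on $\B\setminus K'$. For $\varepsilon_0\le1$ the speed of $z$ is bounded. So there is $\theta>0$ such that $z(s)\notin K$ forces $z$ to avoid $K'$ on $[s-\theta,s]$. For small $\varepsilon_0$, $\Psi(z)$ falls by at least $\gamma\theta$ on this interval.

Choose a smooth nondecreasing $\chi$ that is constant near each point of the finite set $\Psi(\Sigma)$ and satisfies $|\chi(r)-r|\le\gamma\theta/4$. On $\B\cap\operatorname{supp}\chi'(\Psi)$ the function $\langle\nabla\Psi,V_0\rangle$ has a negative upper bound. After decreasing $\varepsilon_0$, the bounded function $\chi(\Psi(z(s)))$ is therefore nonincreasing. It falls by at least $\gamma\theta/2$ on each interval above, so there cannot be infinitely many disjoint such intervals. This proves Lemma 2.3.

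\section{The optimal system}

Let $d\ge1$ and $n\ge6$. We take the state equation
\begin{equation}\label{state3}
dX_t=b(X_t,u_t,v_t)dt+dW_t,\qquad X_0=x\in\R^d,\qquad v_t=\frac1t\int_0^tu_sds,
\end{equation}
and the cost
\begin{equation}\label{cost3}
J(u)=\frac12\E\int_0^T|u_t-G(X_t,v_t)|^2dt .
\end{equation}
Here $b$ and $G$ are in $C_b^2$, and the control set $U\subset\R^n$ is closed, convex and contains the range of $G$. It may be a ball or the whole space. A \emph{weak control} is a $(\G_t)$-progressive $U$-valued process on some set-up with $\E\int_0^T|u_t|^2dt<\infty$. It is optimal if it minimizes $J$ over all set-ups. A \emph{strong optimal control} minimizes $J$ among the strong controls on a given set-up.

The Hamiltonian is
\[
H(x,u,v,p,q)=\langle p,b(x,u,v)\rangle+\operatorname{tr}q+\tfrac12|u-G(x,v)|^2 .
\]
The optimal system of \cite[Theorem 3.1]{LH} consists of \eqref{state3} and
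\begin{equation}\label{system}
\left\{\begin{array}{l}
-dp_t=H_x(t)dt-q_tdW_t,\qquad p_T=0,\\[4pt]
\big\langle H_u(t)+\E^{\F_t}\big[\int_t^T\frac1sH_v(s)ds\big],\,\alpha-u_t\big\rangle\ge0\quad\text{for all }\alpha\in U,\quad dt\otimes d\PP\text{-a.e.},
\end{array}\right.
\end{equation}
where the derivatives are evaluated at $(X_t,u_t,v_t,p_t,q_t)$. By a solution we mean a strong control $u$ with square integrable strong processes $p,q$.

Fix $\varepsilon\in(0,1)$ with $\varepsilon(\sup|V_1|+\sup|DV_1|+3)\le\varepsilon_0$, and define
\begin{equation}\label{G0}
G^0(x,v)=v+V_0(v)+\varepsilon\tanh(x_1)V_1(v).
\end{equation}
This function is bounded with all its derivatives. Our hypothesis on $G$ at the initial state $x$ is
\begin{equation}\label{near}
\sup_{v\in\R^n}\Big(|G-G^0|+|G_v-G^0_v|+\cosh^2(x_1)\,|G_{x_1}-G^0_{x_1}|\Big)(x,v)\le\varepsilon^2 .
\end{equation}

\stm{Theorem 3.1} Under the above assumptions, suppose that \eqref{near} holds at the initial state $x$. Then for every $T>0$:
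\begin{itemize}
\item[(i)] The infimum of $J$ over strong controls is $0$, and a weak control attains this value.
\item[(ii)] On every set-up there is no strong optimal control, and the optimal system \eqref{state3}, \eqref{system} has no solution.
\item[(iii)] Let $b=0$ and $G=G^0$. For every weak optimal control and every $t\in(0,T]$, the average $v_t$ has law $\mu$ and is independent of $\F_T$. All weak optimal controls give the same law of $(W,u)$.
\end{itemize}

\stm{Remark 3.2} Condition \eqref{near} holds at all $x$ for every $G$ in a neighborhood of $G^0$ in a weighted $C^1$ norm. This neighborhood contains real analytic functions, obtained by convolving $G^0$ in $v$ with a narrow Gaussian. The drift is arbitrary. For example, $dX_t=u_tdt+dW_t$ is allowed when $d=n$ and $U$ is a large ball. We do not claim stability under perturbations that destroy the form \eqref{cost3}. If $1/t$ is replaced by a bounded kernel, Picard iteration gives a strong control of cost zero, so the failure is due to the kernel.

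\stm{Lemma 3.3} Every solution of the optimal system satisfies
\begin{equation}\label{loop}
u_t=G(X_t,v_t),\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}

\pf Put $e_t=u_t-G(X_t,v_t)$. Then $H_u=e+b_u^\top p$ and $|H_x|+|H_v|\le C(|p|+|e|)$. The choice $\alpha=G(X_t,v_t)$ in \eqref{system} gives
\[
|e_t|\le C|p_t|+C\,\E^{\F_t}\int_t^T\frac{|p_s|+|e_s|}{s}ds .
\]
Also $p_t=\E^{\F_t}\int_t^TH_x(s)ds$. So the integrable function $m(t)=\E(|p_t|+|e_t|)$ satisfies
\[
m(t)\le C\int_t^T(1+s^{-1})m(s)ds\qquad\text{for a.e. }t .
\]
Gronwall's inequality on $[\delta,T]$, for each $\delta>0$, gives $m=0$. This proves Lemma 3.3.

\stm{Lemma 3.4} Assume \eqref{near}. There are strong controls of arbitrarily small cost, and there is a weak control satisfying \eqref{loop}. For every weak control satisfying \eqref{loop}, almost surely $v_t\in K$ for all small $t$, and the control is not strong.

\pf Put $\tilde X_t=t^{-1/2}(X_t-x-W_t)$, so that $|\tilde X_t|\le\sqrt t\sup|b|$. Under \eqref{loop}, the process $z=(v,\tilde X)$ is bounded and solves \eqref{ode} with $\beta=1$ and
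\[
F(t,w,v,\tilde x)=\Big(G(x',v)-v,\ \sqrt t\,b\big(x',G(x',v),v\big)-\tfrac12\tilde x\Big),\qquad x'=x+w+\sqrt t\,\tilde x .
\]
Conversely, a bounded weak solution of this equation gives a control satisfying \eqref{loop}. To see this, integrate the derivatives of $tv_t$ and $\sqrt t\tilde X_t$ from $0$.

Let $u^\delta$ equal a fixed value of $G$ on $[0,\delta]$, and let it follow the feedback \eqref{loop} on $(\delta,T]$. The closed-loop equation is Lipschitz there, so $u^\delta$ is a strong control, and $J(u^\delta)\le C\delta$. The corresponding processes $(v^\delta,\tilde X^\delta)$ are uniformly bounded. Lemma 2.1 gives a weak control satisfying \eqref{loop}.

Now take any such control. We have $X_t\to x$ as $t\to0$, and $G_x$ is bounded. By \eqref{near} and the choices of $\B$ and $\varepsilon$, almost surely
\[
v_t\in\B,\qquad |t\dot v_t-V_0(v_t)|\le\varepsilon_0
\]
for all small $t$. By Lemma 2.3(b), $v_t\in K$ for all small $t$. Hence $z_t\in\tilde K=K\times\{|\tilde x|\le1\}$ for all small $t$.

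By \eqref{near} and Lemma 2.3(a), the pair $\big(G(x,v)-v,\ \varepsilon^{-1}\cosh^2(x_1)G_{x_1}(x,v)\big)$ is expanding on $K$, with forms $Q,S$ say. The fields in Lemma 2.2 are
\[
F_0=\big(G(x,v)-v,\,-\tfrac12\tilde x\big),\qquad F_1=\big(G_{x_1}(x,v),\,0\big).
\]
They are expanding on $\tilde K$, with the forms $Q-|d\tilde x|^2$ and $S+|d\tilde x|^2$. So $z$ is not strong. A strong control has a strong state, and therefore $u$ is not strong. This proves Lemma 3.4.

\stm{Lemma 3.5} Let $b=0$ and $G=G^0$, and let $u$ be a weak control satisfying \eqref{loop}. Then for each $t\in(0,T]$, $v_t$ has law $\mu$ and is independent of $\F_T$.

\pf Here $X=x+W$ and
\begin{equation}\label{model}
t\dot v_t=V_0(v_t)+\varepsilon\tanh(X^1_t)V_1(v_t).
\end{equation}
We first show that $v$ lives on $\M$. For small $t$ it stays in one component of $K$. On the event that this is the ball around $o_j$, the equation is linear and diagonal by \eqref{saddle}. A solution that is bounded as $t\to0$ converges to the deterministic point $\zeta_j$ with coordinates $(-\varepsilon\tanh x_1,0,\dots,0)$. Apply \eqref{anti} to \eqref{model} with $\zeta=\zeta_j$, and let $t_0\to0$ and then $\eta\to0$. This shows that the event is null. In the tube, \eqref{tube} shows that $t^2\Psi(v_t)$ is constant, and the constant is zero because $\Psi(v_t)$ is bounded. Since $\M$ is invariant, $v_t\in\M$ for all $t$.

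Fix $t$, and let $\delta<1\wedge(t/2)$. Use the decomposition \eqref{split} with the tent function on $[\delta,2\delta]$, whose height is $\sqrt\delta/2$. By \eqref{comm}, the solution of \eqref{model} on $\M$ is
\[
v_t=\psi^+_{R(A)}(v_*),\qquad v_*=\varphi_{\log(t/\delta)}(v_\delta),\qquad
R(a)=\varepsilon t\int_\delta^t\frac{\tanh\big(x_1+W_r^{\perp,1}+a\phi(r)\big)}{r^2}dr .
\]
The point $v_*$ and the function $R$ are measurable with respect to $\mathcal K_\delta=\G_\delta\vee\sigma(W^\perp)$. We have $R'>0$, and $|R''|\le R'$ because $|\tanh''|\le2\tanh'$. So $R'(a)\ge e^{-|a|}R'(0)$. Moreover $\int r^{-2}\phi(r)dr\ge\delta^{-1/2}/16$, so $R'(0)\to\infty$ in probability as $\delta\to0$.

Let $\chi$ be a smooth function on $\M$. For $L>0$ put
\[
\chi_L=\frac1L\int_0^L\chi\circ\psi_r^+dr,\qquad \tilde\chi=-\int_0^L\Big(1-\frac rL\Big)\chi\circ\psi^+_rdr .
\]
Then $\chi=\chi_L+E_+\tilde\chi$. With $\gamma$ the standard normal density, integration by parts gives
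\[
\big|\E[(E_+\tilde\chi)(v_t)\mid\mathcal K_\delta]\big|
=\Big|\int_\R\tilde\chi\big(\psi^+_{R(a)}(v_*)\big)\Big(\frac{\gamma}{R'}\Big)'(a)\,da\Big|\le\frac{C\sup|\tilde\chi|}{R'(0)} .
\]
The left side is bounded, so it tends to zero in $L^1$ as $\delta\to0$. Furstenberg \cite{Fu} proves that the horocycle flow on $\M$ is uniquely ergodic; equivalently, $\chi_L\to\int\chi\,d\mu$ uniformly as $L\to\infty$, for every continuous $\chi$. Letting $\delta\to0$ and then $L\to\infty$, we get
\[
\E[\chi(v_t)\mid\mathcal K_\delta]\longrightarrow\int\chi\,d\mu\qquad\text{in }L^1 .
\]
Now $\mathcal K_\delta\supset\mathcal H_{2\delta}$, and $\mathcal H_{2\delta}$ increases to $\F_T$ up to null sets. Hence $\E[\chi(v_t)\mid\F_T]=\int\chi\,d\mu$. This proves Lemma 3.5.

\medskip
Since $J\ge0$, with equality exactly under \eqref{loop}, Lemma 3.4 gives (i) and the first assertion of (ii). Lemmas 3.3 and 3.4 together give the second. In (iii), Lemma 3.5 identifies the law of $(W,v_T)$. Solving \eqref{model} backward from $T$ expresses $v$, and hence $u$, as a fixed measurable function of this pair. Theorem 3.1 is proved.

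\stm{Corollary 3.6} There is a $B:\R^7\to\R^7$, bounded with all its derivatives, such that for every $T>0$ equation \eqref{volterra} has a weak solution on $(0,T]$ and no strong solution.

\pf Take $n=6$, $d=7$, and write $x=(x_1,\hat x)\in\R\times\R^6$. Put $B(x)=(0,G^0(x,\hat x))$ and $G(x,v)=G^0(x,v+\hat x)$. Since $G^0$ depends on its first argument only through $x_1$, equation \eqref{volterra} says that $\Xi=W+(0,v)$ with $v_t=\frac1t\int_0^tG(W_s,v_s)ds$. The left side of \eqref{near} vanishes at $x=0$. So Lemma 3.4 applies with $b=0$ and $U=\R^6$. This proves Corollary 3.6.

\section{Semiconvex case}

We return to the system \eqref{state}, \eqref{cost}. For $\kappa\ge0$, let $\mathcal C_\kappa$ be the class of problems, in any dimensions, that satisfy the following conditions.
\begin{itemize}
\item[(H1)] The control set $U$ is nonempty, compact and convex, and $\sup_t\int_0^t|k(t,s)|ds<\infty$.
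\item[(H2)] The functions $b,\sigma,f,g$ are measurable, and $C^2$ in the variables other than $t$. For $u,v\in U$ they are bounded together with these derivatives, uniformly in $t$. The drift $b$ is affine in $(u,v)$.
\item[(H3)] For all $(t,x,y)$, the function $f-\frac12|u|^2+\frac\kappa2|v|^2$ is convex in $(u,v)\in U\times U$.
\end{itemize}
No convexity in the state is assumed.

\stm{Theorem 4.1} (i) If $\kappa\le\frac14$, then for each problem in $\mathcal C_\kappa$ there is $T_0>0$ such that, for all $T\le T_0$ and all $x$, there is a unique strong optimal control on every set-up.

(ii) If $\kappa>\frac14$, then $\mathcal C_\kappa$ contains a problem that, for every $T>0$ and every $x$, has a weak optimal control but no strong optimal control on any set-up. In this problem $X=x+W$ is scalar, $U\subset\R^{12}$, $g=0$, and $f$ is smooth in $(\log t,x,u,v)$ and periodic in $\log t$.

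\pf We begin with (i), using the classical remainder form of Hardy's inequality; compare \cite{BM}. Let $a$ be a bounded measurable function, let $\bar a$ be its running average, and put $r=a-\frac12\bar a$. Then
\begin{equation}\label{ident}
\frac d{dt}\big(t|\bar a|^2\big)=2\langle a,\bar a\rangle-|\bar a|^2,\qquad\frac d{dt}\big(\sqrt t\,\bar a\big)=\frac r{\sqrt t}.
\end{equation}
The first identity gives
\[
\mathcal Q(a):=\int_0^T\Big(|a|^2-\frac14|\bar a|^2\Big)dt=\int_0^T|r|^2dt+\frac T2|\bar a_T|^2 .
\]
The second then gives $\sqrt t\,|\bar a_t|\le\big(\sqrt2+\sqrt{\log(T/t)}\big)\mathcal Q(a)^{1/2}$. Since $|a|\le|r|+\frac12|\bar a|$, integration yields, with an absolute constant $C_1$,
\begin{equation}\label{hardy}
\ell(a)^2\le C_1T\mathcal Q(a),\qquad\text{where}\quad\ell(a)=\int_0^T(|a|+|\bar a|)dt .
\end{equation}

Let $T\le1$. Take two strong controls and write them as $u^\pm=u\pm a$. Let $X^\pm,X$ be the states of $u^\pm,u$, and put
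\[
\Delta_1=\max_\pm\sup_t|X^\pm_t-X_t|,\qquad\Delta_2=\sup_t|X_t^++X_t^--2X_t| .
\]
By (H1), the corresponding differences of $Y$ are at most $C\Delta_1$ and $C\Delta_2$. The constants here do not depend on $T$ or $x$. Gronwall's inequality gives $\E\Delta_1^2\le C\E\ell(a)^2$.

Let $h$ be one of $b,\sigma,f,g$, and let $h^\pm,h^0$ be its values along the three trajectories. Taylor's formula in $(x,y)$ gives
\begin{align*}
h^++h^--2h^0={}&\big[h(t,X,Y,u^+,v^+)+h(t,X,Y,u^-,v^-)-2h(t,X,Y,u,v)\big]\\
&+O\big(\Delta_2+\Delta_1^2+\Delta_1(|a|+|\bar a|)\big).
\end{align*}
The bracket vanishes for $b,\sigma,g$, and the last error term is absent for $\sigma,g$. By the Burkholder--Davis--Gundy inequality in $L^1$,
\[
\E\Delta_2\le C\sqrt T\,\E(\Delta_2+\Delta_1^2)+C\E[\Delta_1\ell(a)].
\]
So $\E\Delta_2\le C\E\ell(a)^2$ for small $T$. For $h=f$, (H3) bounds the bracket below by $|a|^2-\frac14|\bar a|^2$. With \eqref{hardy} we obtain, for small $T$,
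\begin{equation}\label{mid}
J(u^+)+J(u^-)-2J(u)\ge\E\mathcal Q(a)-C\E\ell(a)^2\ge\E\ell(a)^2 .
\end{equation}
Thus a minimizing sequence $u^j$ of strong controls is Cauchy in $L^1(dt\otimes d\PP)$. Its limit $u^*$ is a strong control. Bounded convergence gives $\E\ell(u^j-u^*)^2\to0$, and so $J(u^j)\to J(u^*)$. Hence $u^*$ is optimal, and \eqref{mid} shows that it is unique.

\medskip
We turn to (ii). Take $n=6$ and $d=1$ in the construction of Section 2, with $\varepsilon$ as in Section 3.

\emph{Step 1: a penalty.} Choose a smooth $\varsigma>0$ that equals $1$ on $\B$ and $1/|z|$ for large $|z|$. Put
\[
V(x,z)=\varsigma(z)V_0(z)+\varepsilon\tanh(x)V_1(z).
\]
This function is bounded with all its derivatives. Let $0\le\chi\le1$ be smooth, compactly supported and equal to $1$ on the unit ball. For $R\ge\sup|V|$ put
\[
P(x,\xi,z)=|\xi-\chi(\xi/R)V(x,z)|^2,\qquad\xi,z\in\R^6 .
\]
Then $P=0$ exactly when $\xi=V(x,z)$. Also $P_{\xi\xi}=2I+O(1/R)$ uniformly, and we fix $R$ so that $P_{\xi\xi}\ge\frac32I$. The derivatives $P_{\xi z}$ and $P_{zz}$ are bounded. So for some $C_0>0$,
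\begin{equation}\label{Pconv}
P-\tfrac12|\xi|^2+\tfrac12C_0|z|^2\quad\text{is convex in }(\xi,z).
\end{equation}

\emph{Step 2: a periodic Riccati inequality.} We construct $L>0$ and smooth $2L$-periodic functions $N$ and $\beta>0$, both of mean value one, such that
\begin{equation}\label{ric}
N=0\ \text{ on }[0,L],\qquad N'+N^2-N+\kappa\ge C_0\beta^2 .
\end{equation}
Put $\omega=\sqrt{\kappa-1/4}$ and $N=\frac12+\omega\tan\vartheta$. This is the Pr\"ufer substitution for Euler's equation $t^2\ddot w+\kappa w=0$. It gives
\[
N'+N^2-N+\kappa=\omega(\vartheta'+\omega)\sec^2\vartheta .
\]
For large $L$, choose smooth $2L$-periodic functions $\chi_\pm$ with values in $[0,1]$, disjoint supports and $|\chi_\pm'|\le\omega/8$. We require that both vanish on $[0,L]$ and that each equals $1$ on some interval. Let $\vartheta_0=-\arctan(1/(2\omega))$ and
\[
\vartheta=\vartheta_0+(\alpha_+-\vartheta_0)\chi_++(\alpha_--\vartheta_0)\chi_-,\qquad-\tfrac\pi2<\alpha_-<\vartheta_0\le\alpha_+<\tfrac\pi2 .
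\]
Then $|\vartheta'|\le\omega/2$, and $N=0$ on $[0,L]$.

Let $m$ be the mean value of $\sec\vartheta$. Fix $\alpha_-$ so close to $-\pi/2$ that $m^2\ge2C_0/\omega^2$ for every $\alpha_+$. The mean value of $N$ is continuous in $\alpha_+$, is negative at $\alpha_+=\vartheta_0$, and tends to $+\infty$ as $\alpha_+\to\pi/2$. Choose $\alpha_+$ so that it equals one, and put $\beta=m^{-1}\sec\vartheta$. Then
\[
N'+N^2-N+\kappa\ge\tfrac12\omega^2m^2\beta^2\ge C_0\beta^2,
\]
which is \eqref{ric}.

\emph{Step 3: the cost.} The function $\varrho(\tau)=\exp\int_0^\tau(N-1)$ is positive and periodic. With $N,\beta,\varrho$ evaluated at $\tau=\log t$, put
\[
z=\frac v\varrho,\qquad\xi=\frac{u-Nv}{\beta\varrho},
\]
and define
\[
f_0(\tau,x,u,v)=\beta^2\varrho^2P(x,\xi,z)+N\langle u,v\rangle+\tfrac12(N'-N)|v|^2 .
\]
By \eqref{Pconv}, $f_0$ is the sum of a convex function of $(u,v)$ and
\[
\tfrac12|u|^2+\tfrac12\big(N'+N^2-N-C_0\beta^2\big)|v|^2 .
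\]
So $f_0$ satisfies (H3) by \eqref{ric}. Let $U_0\subset\R^6$ be a closed ball that contains $\varrho Nz$ and $\varrho(Nz+\beta V(x,z))$ for all $\tau$, all $x$ and all $z\in\M$. Then (H2) holds by periodicity.

Let $J_0$ be the cost with integrand $f_0$, state $X=x+W$ and control set $U_0$. Along any control, $t\dot v=u-v$ becomes $t\dot z=\beta\xi$. By \eqref{ident}, the last two terms of $f_0$ add up to $\frac d{dt}\big(\frac t2N|v|^2\big)$. Therefore, if $N(\log T)=0$,
\[
J_0(u)=\E\int_0^T\beta^2\varrho^2P(X_t,\xi_t,z_t)dt\ge0,
\]
with equality exactly when
\begin{equation}\label{last}
t\dot z_t=\beta(\log t)V(x+W_t,z_t),\qquad0<t\le T .
\end{equation}

Let $z^\delta$ equal a fixed point of $\M$ on $(0,\delta]$ and solve \eqref{last} afterwards. It stays in $\M$. The strong control $u^\delta=\frac d{dt}(t\varrho z^\delta)$ takes values in $U_0$, has average $\varrho z^\delta$, and satisfies $J_0(u^\delta)\le C\delta$. So a strong optimal control would give a bounded strong solution $z$ of \eqref{last}.

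In the time $s=\int_0^{\log t}\beta$, the norm of a solution decreases outside $\B$ at the rate $\varsigma(z)|z|\ge c>0$. A solution that is bounded as $s\to-\infty$ therefore never lies outside $\B$. By Lemma 2.3(b), $z_t\in K$ for all small $t$. By Lemma 2.3(a) and Lemma 2.2, $z$ is not strong. Hence $J_0$ has no strong minimizer when $N(\log T)=0$.

\emph{Step 4: all horizons.} Take $U=U_0\times U_0$, write $u=(u^1,u^2)$ and $v=(v^1,v^2)$, and put
\[
f(t,x,u,v)=f_0(\log t,x,u^1,v^1)+f_0(\log t+L,x,u^2,v^2).
\]
This problem belongs to $\mathcal C_\kappa$. A strong optimal control would minimize the two summands of the cost separately. For each $T$, at least one of $N(\log T)$ and $N(\log T+L)$ vanishes. Step 3 applies to that summand, with $N,\beta,\varrho$ translated by $L$ if necessary. So there is no strong optimal control.

It remains to find a weak one, which we do by the usual compactness argument. Take a minimizing sequence $u^j$ of weak controls and put $I^j_t=\int_0^tu^j_sds$. The laws of $(W,I^j)$ are tight. By Skorokhod's theorem, copies $(W^j,I^j)$ of a subsequence converge uniformly almost surely to some $(W,I)$. As in Lemma 2.1, $W$ is a Brownian motion for the filtration of $(W,I)$. The left derivative $u=\dot I$ is a weak control, since $U$ is closed and convex. Almost surely, $u^j\to u$ weakly in $L^2(0,T)$ and $v^j\to v$ pointwise. Convexity in $u$ gives
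\[
f(t,x+W^j,u^j,v^j)\ge f(t,x+W,u,v)+\big\langle f_u(t,x+W,u,v),u^j-u\big\rangle-C\big(|W^j-W|+|v^j-v|\big).
\]
Integrating in $t$ and using Fatou's lemma, we find that $u$ is a weak optimal control. Theorem 4.1 is proved.

\stm{Remark 4.2} The dimensions $6$ and $12$ come from the construction, and we do not claim that they are minimal. The examples with $\kappa$ close to $\frac14$ depend on time. We do not determine the threshold within the class of time-independent data.

\end{document}
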